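# THE LIMITS OF SOURCE LOCALIZATION VIA AVERAGING WHEN THE SENSORS CAN BE PLACED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how accurately a kernel average of sensor positions can locate an isotropic source in the plane when both the kernel and the positions of the $n$ sensors can be designed. The measurements are noiseless, the kernel is monotone with finite range, and the source is uniform on a fixed disc whose radius is at least three times that range. No design is exact: the root mean square error is always at least $\exp(-n^{O(1)})$. Among well-spread deployments, with known signal strength and a known strictly decreasing decay law, the least error is $\exp(-n^{1+o(1)})$. The lower bound comes from counting nearly equal distances between sensors. For a power law whose strength is known only to lie in an interval, and a disc that is large enough in terms of that interval, the least worst-case error over all deployments is $\exp(-\Theta(\sqrt n))$.

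## 1. AVERAGING WITH A PLANNED DEPLOYMENT

A sensor network can locate a source by averaging the positions of the nodes that hear it. In [1], Rabbat, Nowak, and Bucklew weight each position by a function of the received signal and observe that consensus algorithms can compute the result. For $n$ randomly placed sensors they find a variance of order $1/n$, even without noise. Wang et al. analyze weighted centroids under shadowing in [2], and Ma and Xia give a recent treatment of localization with random deployments in [3]. The noiseless error in [1] is due entirely to the placement of the sensors. How much of it remains if the placement and the kernel are designed together?

This question leads to approximating a constant by translates of one radial function. In [4], Wu shows that the integer translates of a compactly supported radial function of several variables cannot do so exactly. Matej and Lewitt [5] and Nilchian et al. [6] tune radial windows to make the defect small on a grid. These works rely on periodicity. For arbitrary point sets, Beck [7] and Montgomery [8] bound the discrepancy of discs from below, but there the kernel is an indicator function and cannot be tailored to the points. We know of no earlier lower bound that is uniform over both point sets and kernels.

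This paper proves such bounds. Sensor $j$ is located at $x_j\in\mathbb R^2$ and reads $y_j=\alpha\rho(|x_j-\theta|)$, where $\theta$ is the source, $\alpha$ its strength, and $\rho$ the decay law. The estimator of [1] is

$$\hat\theta=\frac{\sum_j x_j\,g(y_j)}{\sum_j g(y_j)}=\frac{\sum_j x_j\,k(|x_j-\theta|)}{\sum_j k(|x_j-\theta|)},\qquad k(r)=g(\alpha\rho(r)).\tag{1}$$

We take the sensing range as the unit of length. A *profile* is then a bounded, nonnegative, nonincreasing function $k$ that vanishes for $r>1$. If $\alpha$ is known and $\rho$ is known and strictly decreasing, every profile arises from some monotone $g$.

Write $B_r$ for the closed disc of radius $r$ about the origin, and fix $L\ge3$. The source is uniform on $B_L$. A *deployment* is any list of $n$ points in $B_{L+1}$, with repetitions allowed. We require the denominator in (1) to be positive throughout $B_L$, and we measure the error by

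$$\mathcal E=\big(\mathbb E\,|\hat\theta-\theta|^2\big)^{1/2}.$$

Let $N\ge1$ be the number of sensors in $B_1$, so that $h=N^{-1/2}$ is the nominal spacing. The *crowding* $A$ is the largest number of sensors in a closed disc of radius $h$. A sequence of deployments is *well spread* if $A=n^{o(1)}$. Fine square grids have $A\le2$.

Theorem 1, our main result, bounds $\mathcal E$ from below in terms of $A$ and $N$ for every deployment and profile. Theorem 2 treats a power law of unknown strength when $L$ is large. An elementary grid construction in Section 4 matches the exponent of Theorem 1 for well-spread deployments, and also the exponent of Theorem 2.

Two earlier ideas lie behind Theorem 1. Iosevich, Katz, and Pedersen [9] compare the zeros of a radial Fourier transform with the distances in a point set. Mattila [10] relates distances to circular averages of Fourier transforms. The one deep result we use is an incidence theorem of Guth, Solomon, and Wang [11].

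## 2. REDUCTION TO SUMS OF RADIAL FUNCTIONS

Let $\mu=\sum_j\delta_{x_j}$. Constants $c,C>0$ may depend on $L$ and on the parameters $\eta$ and $\lambda_0$ below, but never on the deployment or the profile. For a function $K$ on the plane, put $K_\lambda(x)=\lambda^{-2}K(x/\lambda)$.

The numerator of $\hat\theta-\theta$ is the gradient of a sum of radial functions, so a small error should make that sum nearly constant. The only difficulty is that $k$ may have a tall spike at the origin.

**Lemma 1** *Let $0<\lambda_0\le1$ and $0<\epsilon\le 1/(196Ln^2)$. Suppose that each profile $k(\cdot/\lambda)$, $\lambda_0\le\lambda\le1$, has error at most $\epsilon$. Then there is a radial Lipschitz probability density $K$ supported in $B_1$ such that*

$$D_\lambda:=\int_{B_L}|\nabla(K_\lambda*\mu)|\le Cn^7\sqrt\epsilon\qquad(\lambda_0\le\lambda\le1).$$

*Proof:* Put $r_0=1/(2n)$ and $r_1=7\sqrt{L\epsilon}\le r_0$. The discs of radius $r_0$ about the sensors do not cover $B_L$, so $k(r_0)>0$. Normalize $k(r_0)=1$. We claim that

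$$k(r_1)\le 8n/r_1.\tag{2}$$

Start at a sensor in $B_1$. As long as possible, move to a sensor whose norm is strictly larger, but by less than $1/n$. This ends at a sensor $x_*$ with $|x_*|\le2$. Choose a unit vector $v$ with $x_*=|x_*|v$. Call a sensor $x$ *near* if $|x-x_*|<1/n$. Every near sensor has $|x|\le|x_*|$, and hence $\langle x-x_*,v\rangle\le0$.

Suppose (2) fails, and let $\theta$ lie in the disc of radius $r_1/4$ about $x_*+r_1v/2$. The near sensors have total weight $S>8n/r_1$, and each satisfies $\langle\theta-x,v\rangle\ge r_1/4$. The other sensors are at least $r_0$ from $\theta$, so their total weight is at most $n$. Since the range is $1$,

$$\langle\theta-\hat\theta,v\rangle\ge\frac{Sr_1/4-n}{S+n}\ge\frac{r_1}9.$$

Integrating over this disc gives $\epsilon\ge r_1^2/(36L)=49\epsilon/36$. This contradiction proves (2).

Now set $k_0=\min(k,k(r_1))$ and

$$K(x)=\frac1Z\int_{|x|}^\infty r\,k_0(r)\,dr,\qquad Z=\pi\int_0^1r^3k_0(r)\,dr\ge\frac{\pi r_0^4}4.$$

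Then

$$\nabla(K_\lambda*\mu)(\theta)=\frac1{\lambda^4Z}\sum_j(x_j-\theta)\,k_0(|x_j-\theta|/\lambda).$$

If $\theta$ is at least $r_1$ from every sensor, we may replace $k_0$ by $k$, so the sum has norm at most $(8n^2/r_1)|\hat\theta-\theta|$. The remaining $\theta$ have total area at most $\pi nr_1^2$, and there the norm is at most $8n^2/r_1$. Hence $D_\lambda\le Cn^4(n^2\epsilon/r_1+n^3r_1)\le Cn^7\sqrt\epsilon$. ∎

## 3. LOWER BOUNDS

We use the transform $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$. For radial $f$ we write $\hat f(t)=\int f(x)J_0(t|x|)\,dx$ for its value at $(t,0)$. The Bessel function satisfies $J_0\ge3/4$ on $[0,1]$ and, for all $u>0$,

$$|J_0(u)|\le\min(1,u^{-1/2}),\qquad J_0(u)=\sqrt{\tfrac2{\pi u}}\cos(u-\tfrac\pi4)+O(u^{-3/2}).\tag{3}$$

The transform of the uniform density on $B_s$ is real and has modulus at most $\min(1,2/(st))$.

### 3.1. The Case of Known Signal Strength

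The following theorem allows the profile to depend on the deployment in any way.

**Theorem 1** *There is an absolute constant $\kappa$ with the following property. For every $L\ge3$ and $\eta>0$ there is $C=C(L,\eta)$ such that every deployment and every profile satisfy*

$$\mathcal E\ge\exp\big(-CA^\kappa N^{1+\eta}\big).$$

*Remark:* Since $A,N\le n$, every design has $\mathcal E\ge\exp(-Cn^{\kappa+2})$. In particular, none is exact. For well-spread deployments, $\mathcal E\ge\exp(-n^{1+o(1)})$. The proof gives $\kappa=1704$, which we have not tried to reduce.

*Proof:* It suffices to prove the bound for each $\epsilon>\mathcal E$. Covering $B_{L+1}$ by discs of radius $h$ gives $n\le CAN$, so we may assume $\epsilon\le1/(196Ln^2)$. Take $K$ and $D_1$ from Lemma 1 with $\lambda_0=1$.

If $K*\mu$ is nearly constant, then convolution with $\mu$ nearly annihilates a large space of radial functions built from $K$. We show that this requires more coincidences among the sensor distances than the plane allows.

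*Step 1: A space of test functions.* Let $m$ be a positive integer, and put $a=e^{-2}$ and $b=1024e$. Let $\phi$ be the $8m$-fold convolution of the uniform density on $B_{1/(16m)}$. It is supported in $B_{1/2}$, and $|\hat\phi(t)|\le\min(1,32m/t)^{8m}$. Let $V$ be the space of functions

$$f=K*\psi,\qquad \psi=\sum_{j=m}^{2m-1}c_j\,(-\Delta/m^2)^j\phi,\qquad c_j\in\mathbb R.$$

Each $f\in V$ is radial, square integrable, and supported in $B_{3/2}$. Its transform is $\hat f(t)=U(t/m)\hat K(t)\hat\phi(t)$, where $U(z)=\sum c_jz^{2j}$.

Suppose $\|f\|_2=1$. On the complex circle $|t|=m$ we have $|\hat f(t)|\le e^{3m/2}\|f\|_1\le3e^{3m/2}$. Since $\hat K(0)\hat\phi(0)=1$, Jensen's formula shows that $\log|\hat K\hat\phi|$ has nonnegative mean on this circle. So the Mahler measure of $U$, which is the geometric mean of $|U|$ on the unit circle, is at most $3e^{3m/2}$.

The polynomial $\sum c_jz^{j-m}$ has the same Mahler measure and degree at most $m-1$. Expanding it in terms of its roots gives

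$$\sum_j|c_j|\le2^{m-1}\cdot3e^{3m/2}\le e^{3m}.$$

Also $f\ne0$ whenever $U\ne0$, so $\dim V=m$. For $\|f\|_2=1$ we obtain

$$|\hat f(t)|\le|\hat\psi(t)|\le e^{3m}\max\{(t/m)^{2m},(t/m)^{4m}\}\,\min(1,32m/t)^{8m}.$$

The right side is at most $e^{-m}$ for $t\le am$, and at most $e^{-m}(bm/t)^{4m}$ for $t\ge bm$. Therefore

$$\int_{t\notin[am,bm]}|\hat f(t)|^2\,t\,dt\le Ce^{-m},\qquad\int_0^\infty|\hat\psi(t)|^2(t+t^{-1})\,dt\le e^{Cm}.\tag{4}$$

Write $\psi=\Delta\chi$, where $\chi$ is a combination of the functions $\Delta^{j-1}\phi$ and so is supported in $B_{1/2}$. By (4), $\|\nabla\chi\|_2\le e^{Cm}$. Since $f*\mu=\sum_i\partial_i\chi*\partial_i(K*\mu)$ and $L\ge3$, Young's inequality gives

$$\|f*\mu\|_{L^2(B_{5/2})}\le e^{Cm}D_1.\tag{5}$$

*Step 2: A criterion in terms of distances.* Define

$$\nu=\frac1N\sum_{i:\,x_i\in B_1}\ \sum_{j=1}^n\delta_{|x_i-x_j|},\qquad\sigma(t)=\int J_0(tr)\,d\nu(r).$$

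We claim that if $m\ge C+\log n$, with $C$ large enough, then

$$\int_{am}^{bm}\big(\tfrac14-\sigma(t)\big)_+dt\le\frac m{12}\quad\Longrightarrow\quad D_1\ge e^{-Cm}.\tag{6}$$

Take an orthonormal basis $f_1,\dots,f_m$ of $V$ and put $\Pi(t)=\frac t{2\pi}\sum_l|\hat f_l(t)|^2$. Plancherel's theorem gives $\int_0^\infty\Pi=m$. Bessel's inequality in $L^2(B_{3/2})$ and (3) give

$$\Pi(t)\le t\int_0^{3/2}J_0(tr)^2\,r\,dr\le\tfrac32.$$

For $x_i\in B_1$, the function $f_l(\cdot-x_i)$ is supported in $B_{5/2}$. So by Plancherel's theorem and (5),

$$\int_0^\infty\Pi\sigma\,dt=\sum_l\frac1N\sum_{i:\,x_i\in B_1}\big\langle f_l(\cdot-x_i),\,f_l*\mu\big\rangle\le me^{Cm}D_1.$$

On the other hand, $|\sigma|\le n$. The hypothesis of (6) and the first bound in (4) give

$$\int_0^\infty\Pi\sigma\,dt\ge\frac m4-\frac32\cdot\frac m{12}-C(n+1)me^{-m}\ge\frac m{16}.$$

This proves (6). The kernel plays no further role.

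*Step 3: Nearly equal distances.* Let $W\ge1$. Let $P$ and $Q$ be $W^{-1}$-separated subsets of two squares of side $1/100$ whose centers are between $1/2$ and $3$ apart. We claim that

$$\#\Big\{(p,q,p',q')\in(P\times Q)^2:\ \big||p-q|-|p'-q'|\big|\le(L+2)W^{-2}\Big\}\le CW^{6+\eta}.\tag{7}$$

This follows from [11] by the reduction of Elekes and Sharir [12], which is used for the same purpose in [11] and [13]. We give the reduction for completeness. A $\delta$-tube has radius $\delta$ and length $1$.

> **Theorem** ([11], Theorem 1.3). *Let $1\le W\le\delta^{-1}$ and $\gamma>0$. Let $\mathbb T$ be a family of $\delta$-tubes in $[0,1]^3$ with $|\mathbb T|\asymp W^4$, at most one of which lies in any $W^{-1}$-tube. If $j>\max(\delta^{2-\gamma}|\mathbb T|,1)$, then at most $C_\gamma\delta^{-\gamma}j^{-2}|\mathbb T|^{3/2}$ of the $\delta$-balls centered in $\delta\mathbb Z^3$ meet $j$ or more tubes of $\mathbb T$.*

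We may assume that $W$ is large and that the squares are within a bounded distance of the origin. Enlarge $P$ and $Q$ to maximal separated sets, so that each has $\asymp W^2$ points. To each ordered pair $(x,y)$ in $P\times Q$ or $Q\times P$ attach the line

$$\Lambda_{x,y}=\Big\{\Big(\frac{x+y}2+\frac z2(y-x)^\perp,\ z\Big):z\in\mathbb R\Big\},$$

where $\perp$ denotes rotation by a right angle. The intercept and slope are bounded, and together they form an invertible linear function of $(x,y)$. Thus we have $\asymp W^4$ lines with $c/W$-separated parameters.

Put $\delta=W^{-2-\eta/2}$, and consider a quadruple whose two distances differ by at most $\delta$. Let $u=q-p$ and $u'=q'-p'$. At height $z$, the lines $\Lambda_{p,q'}$ and $\Lambda_{q,p'}$ differ by

$$\tfrac12(u'-u)+\tfrac z2(u+u')^\perp.$$

Here $|u+u'|\ge0.9$ and $|u'-u|\le0.03$. The component of $u'-u$ along $u+u'$ is $(|u'|^2-|u|^2)/|u+u'|=O(\delta)$, and some $z\in[-1,1]$ cancels the other component. So these two distinct lines, which determine the quadruple, pass within $O(\delta)$ of each other.

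A fixed similarity moves the segments $|z|\le1$ close to the center of the unit cube. Prolong them to unit length and thicken them to radius $C\delta$. The quoted theorem applies with $CW$ and $C\delta$ in place of $W$ and $\delta$. If $\gamma$ is small in terms of $\eta$, it covers every $j\ge2$. Summing over dyadic $j$, the number of pairs of distinct tubes that meet is at most

$$C\delta^{-\gamma}W^6\log W\le CW^{6+\eta/2}.$$

Finally, widening the tolerance from $\delta$ to $(L+2)W^{-2}$ multiplies the count by at most $CW^{\eta/2}$. To see this, sort the distances into bins of length $\delta$ and apply $2n_in_j\le n_i^2+n_j^2$ to the bin counts. This proves (7).

*Step 4: Distant pairs.* Split $\sigma=\sigma_{\rm near}+\sigma_{\rm far}$ according to whether $r\le h$ or $r>h$. We claim that

$$\int_{am}^{bm}\sigma_{\rm far}(t)^2\,dt\le CA^4N^{1+\eta}\qquad\text{for every }m\ge N.\tag{8}$$

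For a positive measure $\omega$ on the line, put $\|\omega\|_*^2=\sum_{i\in\mathbb Z}\omega([i/m,(i+1)/m))^2$. Majorizing the indicator of $[-bm,bm]$ by a Gaussian gives the standard estimate

$$\int_{-bm}^{bm}\Big|\int e^{itr}d\omega(r)\Big|^2dt\le Cm\iint e^{-b^2m^2(r-r')^2/4}\,d\omega(r)\,d\omega(r')\le Cm\|\omega\|_*^2.\tag{9}$$

For $\ell=h,2h,4h,\dots$ with $\ell\le L+2$, let $\nu_\ell$ be the restriction of $\nu$ to $(\ell,2\ell]$. Then $m\ell\ge1$, and by Cauchy–Schwarz the mass of $\nu_\ell$ is at most $C(m\ell)^{1/2}\|\nu_\ell\|_*$. Insert the expansion (3). Bound its main term by (9) with $d\omega=r^{-1/2}d\nu_\ell$, and its remainder by this mass bound. The result is

$$\Big\|\int J_0(tr)\,d\nu_\ell(r)\Big\|_{L^2[am,bm]}\le C\ell^{-1/2}\|\nu_\ell\|_*.\tag{10}$$

Each sensor has fewer than $A$ others within distance $h$. Greedy coloring therefore splits the sensors into $A$ classes, each $h$-separated. Tile the plane by squares of side $\ell/100$. At most $C\ell^{-2}$ pairs of squares contribute to $\nu_\ell$.

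For each such pair and each pair of colors, rescale by $1/\ell$ and apply (7) with $W=\ell/h$. This is allowed because the rescaled bins have length $1/(m\ell)\le\ell W^{-2}$. Since $N\ell^2=W^2$, the triangle inequality gives

$$\|\nu_\ell\|_*\le\frac{CA^2}{N\ell^2}\,W^{3+\eta/2}=CA^2(\ell\sqrt N)^{1+\eta/2}.$$

Substituting in (10) and summing over $\ell$ proves (8).

*Step 5: Close pairs and the choice of $m$.* Close pairs can make $\sigma$ small at some frequencies, so we choose a scale at which few of them separate. Let $H(r)=\nu([0,\min(r,h)])$, so that $1\le H\le A$. With $C_1$ a large constant, put

$$\tau=\frac1{1700},\qquad m_1=\lceil C_1A^4N^{1+\eta}\rceil,\qquad s_1=\frac1{bm_1}\le h.$$

Let $s$ maximize the upper semicontinuous function $H(r)r^{-\tau}$ over $r\ge s_1A^{-1/\tau}$. Its value at the left endpoint is at least $As_1^{-\tau}$, which exceeds its value at every $r>s_1$. Hence $s\le s_1$, and $H(us)\le u^\tau H(s)$ for all $u\ge1$. It follows that

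$$\int_{(s,h]}(r/s)^{-1/2}d\nu(r)=\frac12\int_1^\infty\big(H(us)-H(s)\big)u^{-3/2}du\le\frac{2\tau}{1-2\tau}H(s).$$

Take $m=\lfloor1/(bs)\rfloor$, so that $m_1\le m\le A^{1/\tau}m_1$. For $t\in[am,bm]$ we have $a/(2b)\le ts\le1$. The bounds on $J_0$ now give

$$\sigma_{\rm near}(t)\ge H(s)\Big(\frac34-\sqrt{\frac{2b}a}\cdot\frac{2\tau}{1-2\tau}\Big)\ge\frac12.$$

Therefore $(\frac14-\sigma)_+\le(|\sigma_{\rm far}|-\frac14)_+\le\sigma_{\rm far}^2$ on $[am,bm]$.

If $C_1$ is large enough, then $m\ge n+C$, and (8) verifies the hypothesis of (6). Together with Lemma 1 this gives $e^{-Cm}\le Cn^7\sqrt\epsilon$, and so $\epsilon\ge e^{-Cm}$. The theorem follows with $\kappa=4+1/\tau$. ∎

The same proof gives a local, quantitative version of the obstruction in [4] for nonnegative functions and arbitrary point sets. If $K\ge0$ is radial, integrable, and supported in $B_1$, and $N\ge1$, then

$$\int_{B_L}\Big|\sum_jK(\theta-x_j)-1\Big|\,d\theta\ge\exp(-CA^\kappa N^{1+\eta}).$$

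Indeed, if the left side is at most $1$, then $\int K\ge1/n$, so normalizing $K$ costs a factor of at most $n$. The analogue of (5) follows from $\|\psi\|_2\le e^{Cm}$ and the identity $f*\mu=\psi*(K*\mu-c)$, which holds for every constant $c$.

### 3.2. The Case of Unknown Signal Strength

One attraction of the estimator in [1] is that it can be used without knowing $\alpha$. Let $\rho(r)=r^{-\beta}$ with $\beta>0$, and suppose that a single $g$ must serve every $\alpha\in[\alpha_0,1]$, where $0<\alpha_0<1$. If $k$ is the profile at $\alpha=1$, then the profile at $\alpha$ is $k(\cdot/\lambda)$ with $\lambda=\alpha^{1/\beta}$. Put $\lambda_0=\alpha_0^{1/\beta}$, and let $\mathcal E^*$ be the supremum of the errors over $\alpha\in[\alpha_0,1]$.

**Theorem 2** *If $L\ge330/(1-\lambda_0)$, then every deployment of $n$ sensors and every profile satisfy $\mathcal E^*\ge\exp(-C\sqrt n)$, where $C=C(L,\lambda_0)$.*

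*Remark:* There is no condition on crowding. The proof extrapolates in $\lambda$ to a kernel of zero width, which detects individual sensors. Its last step is the positivity argument of Cassels and Montgomery [8].

*Proof:* Let $\epsilon>\mathcal E^*$. As before, we may assume that Lemma 1 applies. Put $m=\lceil C_2\sqrt n\rceil$, with $C_2$ a large constant.

Let $\lambda_0<\lambda_1<\dots<\lambda_m=1$ be equally spaced, and let $\omega_i=\prod_{j\ne i}\lambda_j/(\lambda_j-\lambda_i)$ be the Lagrange weights for evaluation at $0$. Then

$$\sum_i|\omega_i|\le\Big(\frac m{1-\lambda_0}\Big)^m\frac{2^m}{m!}\le\Gamma^m,\qquad\Gamma=\frac{2e}{1-\lambda_0}.$$

Set $G=\sum_i\omega_iK_{\lambda_i}$, so that $\hat G(t)=\sum_i\omega_i\hat K(\lambda_it)$. Every derivative of $\hat K$ is bounded by $1$ on the real line. Taylor's theorem therefore gives

$$|\hat G(t)-1|\le\Gamma^mt^m/m!\le(e\Gamma t/m)^m.\tag{11}$$

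Put $w=4/(L-1)$. The assumption on $L$ ensures that $2e\Gamma w\le1/e$. Let $\phi$ be the $2m$-fold convolution of the uniform density on $B_{2/(wm)}$. It is supported in $B_{L-1}$, and $0\le\hat\phi(t)\le\min(1,wm/t)^{2m}$. Its maximum is thus $\phi(0)$, which is at least $1/(\pi L^2)$.

Let $\Phi$ be the square of the transform of the uniform density on $B_{wm/2}$. Then $0\le\Phi\le\Phi(0)=1$ and $\int\Phi=16\pi/(wm)^2$. Put $\psi=\phi\Phi$. Its transform is an average of translates of $\hat\phi$ by at most $wm$, so $|\hat\psi(t)|\le\min(1,2wm/t)^{2m}$. With (11), this gives

$$\|G*\psi-\psi\|_\infty\le C\int_0^\infty e^{-m}\min(1,2wm/t)^m\,t\,dt\le Cm^2e^{-m}.\tag{12}$$

The function $\psi*\mu$ is at least $\phi(0)$ at any sensor in $B_1$. Its mean over $B_1$ is at most $16n\phi(0)/(wm)^2\le\phi(0)/2$. So it oscillates by at least $\phi(0)/2$ on $B_1$. By (12), $G*\psi*\mu$ oscillates there by at least $\phi(0)/4$ when $C_2$ is large.

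But on $B_1$ the gradient of $G*\psi*\mu$ is at most $\phi(0)\Gamma^m\max_iD_{\lambda_i}$. Hence

$$\Gamma^{-m}/8\le\max_iD_{\lambda_i}\le Cn^7\sqrt\epsilon,$$

which proves the theorem. ∎

## 4. GRID DEPLOYMENTS

To see that the exponents above cannot be improved, consider the deployment $s\mathbb Z^2\cap B_{L+1}$, for which $n\asymp N\asymp s^{-2}$. We use two classical devices: repeated convolution, and placing zeros of the transform at grid frequencies, as in [5].

**Theorem 3** *Fix $L\ge3$ and $0<\lambda_0<1$. On every sufficiently fine square grid, some profile has $\mathcal E^*\le\exp(-c\sqrt n)$, and some profile has $\mathcal E\le\exp(-cn\sqrt{\log n})$.*

*Remark:* Let $2\le A_n=n^{o(1)}$. By Theorems 1 and 3, the infimum of $\mathcal E$ over all profiles and all deployments of at most $n$ sensors with crowding at most $A_n$ is $\exp(-n^{1+o(1)})$. Moreover, Theorem 1 fails for $\eta=0$. Under the hypothesis of Theorem 2, the infimum of $\mathcal E^*$ over all designs with at most $n$ sensors is $\exp(-\Theta(\sqrt n))$.

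*Proof:* Work first in $\mathbb R^4$. Convolve the uniform densities on one ball of radius $1/2$, on $m\ge2$ balls of radius $1/(8m)$, and on further balls whose radii sum to at most $1/8$. Convolution preserves the class of radially nonincreasing functions, so the result is $k(|x|)$ for a profile $k$. It equals $32/\pi^2$ on $[0,1/4]$. For small $s$, the denominator in (1) is therefore at least $1$ for every dilate $k(\cdot/\lambda)$ with $\lambda_0\le\lambda\le1$.

The planar marginal of this density is $K(x)=2\pi\int_{|x|}^\infty rk(r)\,dr$. If the radii of the balls are $r_i$, then

$$\hat K(t)=\prod_i\frac{8J_2(r_it)}{(r_it)^2}.$$

Each factor has modulus at most $\min(1,8/(r_it)^2)$, so $|\hat K(t)|\le e^{-2m}(63m/t)^{2m}$.

Grid points outside $B_{L+1}$ have zero weight when $\theta\in B_L$. Applying Poisson summation to $\sum_{x\in s\mathbb Z^2}K_\lambda(\theta-x)$ and differentiating gives

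$$|\hat\theta-\theta|\le Cs^{-2}\sum_{0\ne\xi\in(2\pi/s)\mathbb Z^2}|\xi|\,|\hat K(\lambda|\xi|)|.\tag{13}$$

The terms with $\lambda|\xi|\ge63m$ contribute at most $e^{-2m}$ times a polynomial in $m$ and $n$.

For the first assertion, use no further balls and take $m=\lfloor2\pi\lambda_0/(63s)\rfloor\asymp\sqrt n$. Then every term of (13) has $\lambda|\xi|\ge63m$.

For the second assertion, $\lambda=1$. Let $z_2$ be the first positive zero of $J_2$. For each distinct nonzero length $t\le63m$ in $(2\pi/s)\mathbb Z^2$, add one ball of radius $z_2/t$. This makes all the remaining terms of (13) vanish.

By Landau's theorem [14], $O(Y/\sqrt{\log Y})$ integers up to $Y$ are sums of two squares. Partial summation shows that the added radii sum to $O(ms^2/\sqrt{\log(ms)})$. This is at most $1/8$ when $m=\lfloor cn\sqrt{\log n}\rfloor$, with $c$ small and $n$ large. ∎

## 5. DISCUSSION

Planning the deployment changes the noiseless error of kernel averaging from a power of $n$ to an exponentially small quantity, but it cannot remove the error. Isotropy is the obstruction, since bilinear interpolation weights on a square grid reproduce $\theta$ exactly. With radial weights, each sensor's contribution at high frequencies must be cancelled by many others at nearly equal distances, and a well-spread planar set has too few such coincidences. Knowledge of the signal strength matters here in a way that it does not for the rate in [1]. In the setting of Theorem 2, a fixed uncertainty in $\alpha$ halves the power of $n$ in the exponent.

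These bounds concern the estimator (1), and not the information in the measurements. With a known decay law and strength, three noiseless readings from noncollinear sensors already determine the source. The upper bounds also assume exact positions and readings, and we make no claim about their behavior in noise.

Several questions remain open. For crowded deployments, Theorem 1 bounds $\log(1/\mathcal E)$ only by a large power of $n$, and we do not know whether crowding can help. For bounded crowding, the optimal value of $\log(1/\mathcal E)$ lies between $cn\sqrt{\log n}$ and $n^{1+o(1)}$, a gap resembling the one in the distinct distances problem [13]. Finally, Step 3 is specific to the plane, and we have not determined the optimal exponent in three dimensions.

## 6. REFERENCES

[1] M. Rabbat, R. Nowak, and J. Bucklew, "Robust decentralized source localization via averaging," in *Proc. IEEE ICASSP*, 2005.

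[2] J. Wang, P. Urriza, Y. Han, and D. Cabric, "Weighted centroid localization algorithm: Theoretical analysis and distributed implementation," *IEEE Trans. Wireless Commun.*, vol. 10, 2011.

[3] M. Ma and A. Xia, "Performance analysis for wireless localization with random sensor network," arXiv:2601.06396, 2026.

[4] Z. Wu, "Compactly supported radial functions and the Strang–Fix condition," *Appl. Math. Comput.*, vol. 84, 1997.

[5] S. Matej and R.M. Lewitt, "Practical considerations for 3-D image reconstruction using spherically symmetric volume elements," *IEEE Trans. Med. Imaging*, vol. 15, 1996.

[6] M. Nilchian, J.P. Ward, C. Vonesch, and M. Unser, "Optimized Kaiser–Bessel window functions for computed tomography," *IEEE Trans. Image Process.*, vol. 24, 2015.

[7] J. Beck, "Irregularities of distribution. I," *Acta Math.*, vol. 159, 1987.

[8] H.L. Montgomery, *Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis*, American Mathematical Society, 1994.

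[9] A. Iosevich, N. Katz, and S. Pedersen, "Fourier bases and a distance problem of Erdős," *Math. Res. Lett.*, vol. 6, 1999.

[10] P. Mattila, "Spherical averages of Fourier transforms of measures with finite energy; dimension of intersections and distance sets," *Mathematika*, vol. 34, 1987.

[11] L. Guth, N. Solomon, and H. Wang, "Incidence estimates for well spaced tubes," *Geom. Funct. Anal.*, vol. 29, 2019; arXiv:1904.05468.

[12] G. Elekes and M. Sharir, "Incidences in three dimensions and distinct distances in the plane," *Combin. Probab. Comput.*, vol. 20, 2011.

[13] L. Guth and N.H. Katz, "On the Erdős distinct distances problem in the plane," *Ann. of Math.*, vol. 181, 2015.

[14] E. Landau, "Über die Einteilung der positiven ganzen Zahlen in vier Klassen nach der Mindestzahl der zu ihrer additiven Zusammensetzung erforderlichen Quadrate," *Arch. Math. Phys.* (3), vol. 13, pp. 305–312, 1908.
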